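# Matrix Regularization with Dependent Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning, a single example often supplies the data for all $k$ tasks, so the tasks are dependent. Online regret bounds for matrix regularizers are unaffected by this. We ask whether the same holds for batch bounds with Lipschitz losses. For the entrywise, Frobenius and $(2,1)$ group norms it does. For spectral norms it does not.

We determine the minimax excess risk for every pair of unitarily invariant norms on the predictor and the data, and every sample size $n$, up to a factor $m^{o(1)}$, where $m$ is the smaller matrix dimension. For the trace norm, the familiar rate $\sqrt{\ln(m)/n}$ becomes $m^{1/2-o(1)}/\sqrt n$ for $n\ge m$. This holds for every learner, even one that only competes with a single weight vector shared by all tasks. For the hinge loss, where mirror descent attains the logarithmic rate, we show that the trace norm minimizer can be unique and still miss that rate by a factor $k^{\Omega(1/\log\log k)}$. Both lower bounds are built from locally decodable codes.

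## 1 Introduction

A matrix regularizer expresses a belief about how several prediction problems are related. A group norm says that they use the same features, and the trace norm says that their weight vectors lie near a common subspace. Kakade, Shalev-Shwartz and Tewari (2009), henceforth KST, analyzed both through strong convexity. They obtained one table of rates for online and batch multi-task learning.

In their model, an example is a $k\times d$ matrix, with one row per task, together with $k$ labels. The examples are i.i.d., but nothing is assumed about the rows within an example. This is natural when an example is one day in $k$ markets, or one patient undergoing $k$ tests. The online analysis, which is for convex losses, needs no further assumption. The batch analysis, which is for Lipschitz losses, uses a Rademacher average with a separate sign for each task. That step is justified when the tasks are independent.

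*Which matrix regularizers keep their guarantees when the tasks are dependent?*

One might expect all of them to do so, because the norm of the data already charges for obvious dependence. Copying one feature vector into all $k$ rows, for instance, multiplies the spectral norm by $\sqrt k$. For linear losses this charge is sufficient. We show that for nonlinear losses it suffices for the group norms in the table, and fails almost as badly as possible for the trace norm.

### 1.1 Our Contributions

Write $m=\min\{k,d\}$.

- We find the minimax excess risk under dependence, up to $m^{o(1)}$, for all pairs of unitarily invariant norms and all sample sizes (Theorem 7). For large $n$, only the Frobenius radii of the class and the data matter. For the trace norm and small $\varepsilon$, the sample complexity is $m^{1-o(1)}/\varepsilon^2$, compared with $O(\ln(m)/\varepsilon^2)$ for independent tasks.
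- We prove that the other three batch bounds of KST hold under arbitrary dependence (Theorem 6). Thus exactly one of the four bounds in their batch corollary needs an additional hypothesis.
- We show that convexity of the loss does not rescue empirical risk minimization (ERM). For the hinge loss and any $\delta>0$, the unique trace norm ERM can have excess risk $n^{-\delta}$ where mirror descent has $n^{-1/2+o(1)}$ (Theorem 11 and Corollary 12).

### 1.2 Related work

**Multi-task bounds:** The Rademacher analyses of Maurer (2006) and Maurer and Pontil (2013) sample the tasks independently. Shao and Wu (2025) allow graph dependence among the observations within each task. For arbitrary dependence across tasks, the vector contraction inequality of Maurer (2016) applies, at the cost of a factor $\sqrt k$. Schliserman and Koren (2024) show that such a factor is necessary for ERM in vector-valued prediction, using a specially designed loss that couples all $k$ outputs. Our loss is a sum of $k$ standard scalar losses. We know of no earlier lower bound separating dependent from independent tasks under the norm constraints of KST.

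**Locally decodable codes:** These codes were defined by Katz and Trevisan (2000); see Yekhanin (2012) for a survey. Briët, Naor and Regev (2012) used them to disprove cotype for certain tensor products. Closest to our method is the work of Briët, Dvir and Gopi (2017). They showed that such codes are equivalent to distributions over smooth functions on the cube whose sample means converge slowly in the supremum norm. The idea of using these codes to obstruct uniform convergence is theirs. Their passage from a $q$-query code to a distribution loses a factor exponential in $q$. We realize the decoder as a rank-one multi-task predictor with a loss only polynomial in $q$. This lets us use codes of nearly linear length and obtain the sharp exponent.

**Failure of convex ERM:** Shalev-Shwartz et al. (2009) and Feldman (2016) constructed convex problems on which ERM fails although learning is possible. Burla and Livni (2026) made the bad minimizer unique in linear dimension. We use their idea that a small linear term can record the sample, which is then converted into a bad codeword. They build a convex function to perform the conversion. We have only hinge losses on separate rows, and the trace norm performs the conversion.

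### 1.3 Organization

Section 2 sets up the model and collects three tools. Section 3 treats group norms, Section 4 spectral norms, and Section 5 convex losses. The longer proofs are in the appendix.

## 2 Preliminaries and Techniques

The tools in this section are standard or are direct adaptations of standard ones.

### 2.1 Notation

An example is a pair $(X,y)$, where $X\in\mathbb R^{k\times d}$ has rows $x^j$ and $y=(y^1,\dots,y^k)$. A matrix $W$ with rows $w^j$ has risk
$$L(W)=\mathbb E\sum_{j=1}^k \ell(\langle w^j,x^j\rangle,y^j).$$
The loss $\ell$ is 1-Lipschitz in its first argument, and each $\ell(0,y^j)$ is assumed integrable. The empirical risk on $n$ i.i.d. examples is $\hat L$.

The norm $\|W\|_{r,p}$ is the $\ell_p$ norm of the vector of $\ell_r$ norms of the columns. The Schatten norm $\|W\|_{S(p)}$ is the $\ell_p$ norm of the singular values. Since the $\ell_1$ norm of a diagonal is at most the trace norm,
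$$\sum_j|\langle w^j,x^j\rangle|\le\|WX^\top\|_{S(1)}.\tag{1}$$

Fix a compact class $\mathcal W$ and a compact data domain $\mathcal X$. A learner may be randomized and may output any predictor $\hat h:\mathcal X\to\mathbb R^k$. Define
$$\mathcal E_n=\sup_\ell\ \inf_{\text{learner}}\ \sup_{\mathcal D}\Big[\mathbb E L(\hat h)-\min_{W\in\mathcal W}L(W)\Big],\qquad
\Delta_n=\sup_{\ell,\mathcal D}\ \mathbb E\sup_{W\in\mathcal W}\big[L(W)-\hat L(W)\big].$$
Here $\mathcal D$ ranges over all distributions with $X\in\mathcal X$. Both quantities scale linearly with $\mathcal W$ and with $\mathcal X$, so we usually take these sets to be unit balls.

Every ERM has expected excess risk at most $\Delta_n$. Symmetrization gives
$$\mathcal E_n\le\Delta_n\le\frac2n\,\sup\ \mathbb E\sup_{W\in\mathcal W}Z(W),\qquad
Z(W)=\sum_{i=1}^n\epsilon_i\sum_{j=1}^k\phi_{ij}(\langle w^j,x_i^j\rangle).\tag{2}$$
The $\epsilon_i$ are independent fair signs. The outer supremum is over $X_i\in\mathcal X$ and 1-Lipschitz functions $\phi_{ij}$ vanishing at zero. Note that all tasks in an example share one sign.

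### 2.2 Contraction for Separable Regularizers

The shared sign does no harm when the regularizer is a sum over tasks. We write $f^\star$ for the Fenchel conjugate of $f$.

**Lemma 1** (Separable contraction). *Let $f(W)=\sum_jf_j(w^j)$ be real valued, with $f^\star$ finite. For every $\lambda>0$,*
$$\lambda\,\mathbb E\sup_{W\in\mathcal W}Z(W)\le\sup_{W\in\mathcal W}f(W)+\mathbb E f^\star\Big(\lambda\sum_i\epsilon_iX_i\Big).$$

*Proof.* The contraction inequality of Meir and Zhang (2003) states that, for 1-Lipschitz $\phi_i$ and arbitrary functions $c,g_i$,
$$\mathbb E\sup_w\Big[c(w)+\sum_i\epsilon_i\phi_i(g_i(w))\Big]\le\mathbb E\sup_w\Big[c(w)+\sum_i\epsilon_ig_i(w)\Big].$$
The supremum of $Z(W)-f(W)/\lambda$ over all matrices is a sum of $k$ suprema, one for each row. Apply the inequality to each of them and add. ∎

### 2.3 Locally Decodable Codes

**Definition 2.** A *$(q,M,N)$-code* is a map $C:\{\pm1\}^M\to\{\pm1\}^N$ of the form $C(u)_j=\prod_{t\in A_j}u_t$, with $A_j\subseteq[M]$, together with permutations $\pi_{t,\rho}$ of $[N]$ such that
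$$\prod_{\rho=1}^q C(u)_{\pi_{t,\rho}(j)}=u_t\qquad\text{for all }u,\ t\in[M],\ j\in[N].$$

We can always decrease $M$ by fixing some message bits to $+1$. The classical example is the following.

**Lemma 3** (Reed–Muller codes). *If $Q\ge2$ is a power of two and $\nu\ge1$, there is a code with $q=Q-1$, $N=Q^\nu$ and $M=\binom{\nu+Q-2}{\nu}$.*

*Proof.* Polynomials of degree at most $Q-2$ form an $M$-dimensional space of functions on $\mathbb F_Q^\nu$. Choose points $z_1,\dots,z_M$ at which interpolation from this space is uniquely solvable. Fix $\theta\in\mathbb F_Q$ whose trace over $\mathbb F_2$ is 1. Given $u_t=(-1)^{e_t}$ with $e_t\in\mathbb F_2$, let $P$ satisfy $P(z_t)=e_t\theta$, and set $C(u)_j=(-1)^{\operatorname{Tr}P(j)}$ for $j\in\mathbb F_Q^\nu$. The exponent is $\mathbb F_2$-linear in $e$, as required.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. Hence $P(z_t)=\sum_{c\ne0}P(z_t+cj)$. Take traces, and use the permutations $j\mapsto z_t+cj$. ∎

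For a sufficiently large absolute constant $C_0$, put
$$\kappa(B)=\exp\Big(C_0\sqrt{\ln(B+2)\,\ln\ln(B+2)}\Big)=B^{o(1)}.$$

**Corollary 4.** *For every real $B\ge1$ there is a code with $q$ odd, $q\le\kappa(B)$, $N\le B$ and $M\ge B/\kappa(B)$.*

*Proof.* For bounded $B$, take $q=M=N=1$. Otherwise take $\nu=\lceil\sqrt{\ln B/\ln\ln B}\rceil$, and let $Q$ be the largest power of two not exceeding $B^{1/\nu}$. Then $N\le B$, $q\le B^{1/\nu}$, and $M\ge(Q-1)^\nu/\nu!\ge B/(4\nu)^\nu$. Both $B^{1/\nu}$ and $(4\nu)^\nu$ are at most $\kappa(B)$. ∎

### 2.4 From Messages to Lower Bounds

Let $[z]_\gamma$ denote $z$ clipped to $[-\gamma,\gamma]$. Our minimax lower bounds use only the symmetric ramp loss
$$\ell_\gamma(z,y)=\gamma-y\,[z]_\gamma,\qquad y\in\{\pm1\}.$$

**Lemma 5** (Hidden message). *Let $\mu_1,\dots,\mu_M$ be distributions on $\mathcal X$, let $T_1,\dots,T_M\subseteq[k]$ have size $K$, and let $0<\beta\le1$. Suppose that for every $u\in\{\pm1\}^M$ some $W_u\in\mathcal W$ satisfies*
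$$\mathbb E_{X\sim\mu_t}\sum_{j\in T_t}\big[\langle w_u^j,x^j\rangle\big]_\gamma=\beta K\gamma\,u_t\qquad\text{for all }t.$$
*Then, for the loss $\ell_\gamma$, every learner has worst-case expected excess risk at least*
$$\tfrac18\,\beta^2K\gamma\,\min\{1,\sqrt{M/n}\}.$$

The proof is Assouad's argument and appears in Appendix A.1.

## 3 Group Norms

The $(2,1)$ norm couples the tasks, so Lemma 1 does not apply to its usual regularizer. We instead choose a separable regularizer that depends on the data.

**Theorem 6** (Group norms). *Let $\mathcal W$ be the unit ball of $\|\cdot\|_{2,2}$, $\|\cdot\|_{2,1}$ or $\|\cdot\|_{1,1}$, and let $\mathcal X$ be the dual unit ball. Then $\Delta_n$ is at most*
$$\frac2{\sqrt n},\qquad5\sqrt{\frac{\ln(ed)}n},\qquad5\sqrt{\frac{\ln(ekd)}n},$$
*respectively.*

*Proof.* Let $G=\sum_i\epsilon_iX_i$. Apply Lemma 1 with $f=\frac12\|\cdot\|_{2,2}^2$ and optimize over $\lambda$. For any class, this gives
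$$\mathbb E\sup_{W\in\mathcal W}Z(W)\le\sqrt n\,\sup_{W\in\mathcal W}\|W\|_{2,2}\,\max_i\|X_i\|_{2,2}.\tag{3}$$
The first bound follows from (2).

For the second, put $c_{jl}^2=\frac1n\sum_i(X_i)_{jl}^2$, so that $\sum_jc_{jl}^2\le1$ for every column $l$. Entries with $c_{jl}=0$ do not affect $Z$, and we discard them. Let $p=2\ln(ed)$, let $p'\le2$ be its conjugate exponent, and take
$$f(W)=\frac1{p'}\sum_{j,l}c_{jl}^{2-p'}|W_{jl}|^{p'},\qquad f^\star(V)=\frac1p\sum_{j,l}c_{jl}^{2-p}|V_{jl}|^p.$$
Hölder's inequality in each column gives $f(W)\le\|W\|_{2,p'}^{p'}/p'\le1/p'$ on $\mathcal W$. Khintchine's inequality gives $\mathbb E|G_{jl}|^p\le(pn)^{p/2}c_{jl}^p$. Therefore
$$\mathbb Ef^\star(\lambda G)\le\lambda^p(pn)^{p/2}d/p.$$
With $1/\lambda=d^{1/p}\sqrt{pn}$, Lemma 1 yields $\mathbb E\sup Z\le1/\lambda\le\sqrt{2en\ln(ed)}$.

For the third bound, repeat this calculation with $f(W)=\frac1{p'}\sum_{j,l}|W_{jl}|^{p'}$ and with $kd$ in place of $d$. ∎

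## 4 Spectral Norms

Let $\mathcal W$ and $\mathcal X$ be the unit balls of two unitarily invariant norms, not necessarily dual to each other. For $1\le r,s\le m$, define
$$a_r=\max_{W\in\mathcal W}\sigma_r(W),\qquad b_s=\max_{X\in\mathcal X}\sigma_s(X).$$
These norms are monotone in the singular values. Hence $1/a_r$ is the norm of a matrix with $r$ singular values equal to one and the rest zero. Moreover, $\mathcal W$ contains every matrix of rank at most $r$ and spectral norm at most $a_r$. The same statements hold for $\mathcal X$ and $b_s$.

**Theorem 7** (Spectral norms). *Let*
$$\Phi_n=\max_{1\le r,s\le m}a_rb_s\,\min\Big\{r,\ s,\ \sqrt{\frac{rs}n}\Big\}.$$
*For all $k,d,n$,*
$$\frac{\Phi_n}{16\,\kappa(m)^3}\ \le\ \mathcal E_n\ \le\ \Delta_n\ \le\ 2\log_2^2(2m)\,\Phi_n.$$
*The lower bound holds for a ramp loss.*

The upper bound is proved in Appendix A.2. The lower bound rests on two observations. An average of signed permutation matrices has spectral norm at most one, yet it lets every task read a different set of $q$ code symbols. Clipping then turns the sum of these symbols into their majority, which has correlation of order $q^{-1/2}$ with their product.

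*Proof of the lower bound.* Fix $r,s\le m$. All matrices below are padded with zeros to size $k\times d$.

*Case $r\ge s$.* Let $M=\lfloor r/s\rfloor$, and choose disjoint sets $T_1,\dots,T_M\subseteq[r]$ of size $s$. Let $\mu_t$ be the point mass at $b_s\operatorname{Diag}(\mathbf 1_{T_t})$, and let
$$W_u=a_r\sum_tu_t\operatorname{Diag}(\mathbf 1_{T_t}).$$
Lemma 5 applies with $K=s$, $\gamma=a_rb_s$ and $\beta=1$. Since $M\ge r/(2s)$, we obtain
$$\mathcal E_n\ge\tfrac1{12}\,a_rb_s\min\{s,\sqrt{rs/n}\}.$$

*Case $r<s$.* Take the code of Corollary 4 with $B=s/r$. Let $P_{t,\rho}$ be the permutation matrix whose $j$th row is $e_{\pi_{t,\rho}(j)}$. Put $\omega=(-1)^{(q-1)/2}$, and let $\tau$ be uniform among the vectors in $\{\pm1\}^q$ with product $\omega$. Define
$$W_u=\frac{a_r}N\,I_r\otimes\big(\mathbf 1\,C(u)^\top\big),\qquad X=\frac{b_s}q\,I_r\otimes\sum_{\rho=1}^q\tau_\rho P_{t,\rho},$$
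and let $\mu_t$ be the law of $X$. The matrix $W_u$ has rank $r$ and spectral norm $a_r$. The matrix $X$ has rank at most $rN\le s$ and spectral norm at most $b_s$. Thus $W_u\in\mathcal W$ and $X\in\mathcal X$.

Set $T_t=[rN]$ and $\gamma=a_rb_s/(Nq)$. Task $j$ in any block predicts $\gamma\sum_\rho\zeta_\rho$, where
$$\zeta_\rho=\tau_\rho\,C(u)_{\pi_{t,\rho}(j)}.$$
Since $q$ is odd, the clipped prediction is $\gamma\operatorname{Maj}(\zeta)$. By Definition 2, $\zeta$ is uniform among the sign vectors with product $\omega u_t$.

Let $z$ be uniform on the whole cube. Averaging over $z_q$ first, we see that only ties among the other coordinates contribute to $\mathbb E[\operatorname{Maj}(z)\prod_\rho z_\rho]$. This expectation therefore equals $\omega\beta$, where
$$\beta=2^{-(q-1)}\binom{q-1}{(q-1)/2}\ge\frac1{\sqrt{2q}}.$$
Consequently,
$$\mathbb E\operatorname{Maj}(\zeta)=\mathbb E\Big[\operatorname{Maj}(z)\Big(1+\omega u_t\prod_\rho z_\rho\Big)\Big]=\beta u_t.$$
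Lemma 5 applies with $K\gamma=ra_rb_s/q$ and gives
$$\mathcal E_n\ge\frac{ra_rb_s}{16q^2}\min\{1,\sqrt{M/n}\}\ge\frac{a_rb_s}{16\,\kappa(m)^3}\min\{r,\sqrt{rs/n}\}.$$
Maximizing over $r,s$ completes the proof. ∎

For $n\ge m$, the formula factors as
$$\Phi_n=\frac{(\max_ra_r\sqrt r)\,(\max_sb_s\sqrt s)}{\sqrt n}.$$
Each factor in the numerator is within $\sqrt{\ln(em)}$ of the Frobenius radius of the corresponding ball. Up to $m^{o(1)}$, a spectral constraint therefore guarantees no more than the Frobenius constraint it implies.

**Corollary 8** (Schatten norms). *Let $\mathcal W$ be the unit ball of $S(p)$, with $1\le p\le\infty$, and let $\mathcal X$ be the dual ball. Up to a factor $m^{o(1)}$, uniformly in $n$ and $p$,*
$$\mathcal E_n\ \text{ equals }\ \frac{\min\{m,n\}^{|1/p-1/2|}}{\sqrt n}.$$

*Proof.* Here $a_r=r^{-1/p}$ and $b_s=s^{1/p-1}$. With $B=s/r$, the expression defining $\Phi_n$ is $B^{1/p-1}\min\{1,B,\sqrt{B/n}\}$. For $p\le2$ it is largest at $B=\min\{m,n\}$. For $p\ge2$, exchange $r$ and $s$. ∎

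Table 1 compares the resulting rates with those of KST.

| class | $\mathcal W_{1,1}$ | $\mathcal W_{2,2}$ | $\mathcal W_{2,1}$ | $\mathcal W_{S(1)}$ |
|---|---|---|---|---|
| independent tasks | $\sqrt{\ln(kd)/n}$ | $1/\sqrt n$ | $\sqrt{\ln(d)/n}$ | $\sqrt{\ln(m)/n}$ |
| dependent tasks | $\sqrt{\ln(kd)/n}$ | $1/\sqrt n$ | $\sqrt{\ln(d)/n}$ | $\min\{1,\sqrt{m/n}\}$ |

*Table 1: Excess risk bounds for Lipschitz losses and dual unit balls, omitting constants. The last entry follows from (1)–(3) and is optimal up to $m^{o(1)}$.*

For the trace norm, the hard instance has $r=1$. The competing predictor then uses the same weight vector for every task that receives nonzero features. The difficulty thus arises even when the tasks are as closely related as possible.

The cost is governed by how many tasks can depend on one another.

**Corollary 9** (Independent groups). *Let $\mathcal W$ and $\mathcal X$ be the unit balls of $S(1)$ and $S(\infty)$. Suppose the tasks split into mutually independent groups of size at most $b\le m$. Then ERM has expected excess risk $O(\sqrt{b\ln(2m)/n})$. No learner can guarantee less than $\min\{1,\sqrt{b/n}\}/(16\kappa(b)^3)$ over all such problems.*

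*Proof.* For the lower bound, place the $b\times b$ instance in one group. Give the other tasks zero features and independent fair labels.

For the upper bound, symmetrize with one sign for each example and group. The loss of a group is $\sqrt b$-Lipschitz in the Euclidean norm of its predictions. Maurer's (2016) inequality replaces $\Lambda$-Lipschitz functions in a Rademacher average by independently signed sums of their arguments, at a cost of $\sqrt2\Lambda$. The excess risk is therefore at most $2\sqrt{2b}$ times
$$\frac1n\,\mathbb E\sup_{W\in\mathcal W}\sum_{i,j}\epsilon_{ij}\langle w^j,x_i^j\rangle.$$
This quantity is $O(\sqrt{\ln(2m)/n})$ by KST, Section 4.2. ∎

## 5 Convex Losses

For convex losses, one can average the iterates of the online algorithm of KST (Cesa-Bianchi, Conconi and Gentile, 2004). This attains the first row of Table 1 under arbitrary dependence. We now show that uniform convergence and ERM do not share this guarantee.

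**Corollary 10** (Uniform convergence). *For the absolute loss $|z-y|$ and the balls of Theorem 7,*
$$\frac{\Phi_n}{16\kappa(m)^3}\le\sup_{\mathcal D}\mathbb E\sup_{W\in\mathcal W}\big|(L-\hat L)(W)-(L-\hat L)(0)\big|\le4\log_2^2(2m)\,\Phi_n.$$

*Proof.* For the upper bound, apply Theorem 7 to the loss and to its negative. For the lower bound, use the identity
$$\ell_\gamma(z,y)=\gamma+\tfrac12|z-\gamma y|-\tfrac12|z+\gamma y|.$$
It shows that the middle quantity bounds the uniform deviation for the ramp loss, and hence the excess risk of ERM for that loss. ∎

Failure of uniform convergence does not by itself imply failure of a convex ERM. That needs a separate construction, given in Appendix A.3.

**Theorem 11** (Hinge loss). *Suppose a $(q,n,N)$-code exists. Let $k=d=3nN$, let $0<\lambda_0\le1/4$, and let $\ell(z,y)=\max\{0,1-yz\}$. There is a distribution with $\|X\|_{S(\infty)}\le2q$ for which the following holds. With probability at least $1-2e^{-n/8}$ over $n$ examples, there is a matrix $\hat W$ such that:*

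1. *$\hat W$ is the unique minimizer of $\hat L$ over $\mathcal W=\{W:\|W\|_{S(1)}\le k\}$;*
2. *$\hat W$ is the unique minimizer of $\hat L(W)+\lambda\|W\|_{S(1)}$ for every $\lambda\in[\lambda_0,1/4]$;*
3. *$L(\hat W)-\min_{W\in\mathcal W}L(W)\ge k2^{-q}/24$.*

To compare with Table 1, we normalize the excess risk by the product $2qk$ of the two radii.

**Corollary 12.** *For every $\delta>0$ there are infinitely many $n$, and hinge loss problems with $k=d=n^{O_\delta(\log\log n)}$, on which the trace norm ERM is unique and has normalized excess risk at least $n^{-\delta}$ with probability $1-o(1)$. Averaged mirror descent has normalized expected excess risk at most $n^{-1/2+o(1)}$ on the same problems.*

*Proof.* Fix an integer $A>2^{1/\delta}$. In Lemma 3, take $Q$ large and $\nu=A(q-1)$. The message length is at least $n:=A^{q-1}$, and $\ln k=\Theta_A(q\ln q)$. The normalized excess risk is at least $2^{-q}/(48q)$, which exceeds $n^{-\delta}$ for large $q$. ∎

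Taking $\delta=1/4$ shows that ERM can miss the rate $\sqrt{\ln(k)/n}$ by a factor $k^{\Omega(1/\log\log k)}$.

We do not determine whether this factor can be polynomial in $k$. By Theorem 11 it would be, given codes of polynomial length with $q\le\frac13\log_2n$. We know of no such codes, even among recent constructions (arXiv:2612.15483). Also, because of the factor $m^{o(1)}$, Theorem 7 does not determine the sample complexity at a fixed accuracy independent of $m$.

## References

- J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017. arXiv:1609.06355.
- J. Briët, A. Naor and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.*, 19, 2012.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
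- N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 50, 2004.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.
- S. M. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. arXiv:0910.0610, 2009.
- J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
- A. Maurer. Bounds for linear multi-task learning. *JMLR*, 7, 2006.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. *COLT*, 2013.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
- *Quasipolynomial-size private simultaneous messages, improved PIR and LDC.* arXiv:2612.15483, 2026.
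- M. Schliserman and T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274, 2024.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- X. Shao and G. Wu. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167, 2025.
- S. Yekhanin. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 6, 2012.

## A Technical Proofs

### A.1 Proof of Lemma 5

Let $\delta=\frac\beta4\min\{1,\sqrt{M/n}\}$. Define $\mathcal D_u$ as follows. Draw $t$ uniformly from $[M]$. Given $t$, independently draw $X\sim\mu_t$ and a sign $\xi$ with mean $\delta u_t$. Give every task in $T_t$ the label $\xi$, and give the other tasks independent fair labels.

For any predictor $h$,
$$k\gamma-L(h)=\frac\delta M\sum_tu_t\,g_t(h),\qquad g_t(h)=\mathbb E_{X\sim\mu_t}\sum_{j\in T_t}[h_j(X)]_\gamma.$$
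We have $|g_t(h)|\le K\gamma$. For $W_u$, the left side equals $\delta\beta K\gamma$.

Suppose $u$ and $u'$ differ in one coordinate. An example is generated from $(t,\xi)$ by a rule that does not depend on the message. Hence
$$\mathrm{KL}(\mathcal D_u^n\,\|\,\mathcal D_{u'}^n)\le\frac nM\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}M.$$
By Pinsker's inequality, the total variation distance is at most $\delta\sqrt{2n/M}\le\beta/2$.

Now draw $u$ uniformly. Pairing messages that differ in coordinate $t$ gives $\mathbb E[u_tg_t(\hat h)]\le K\gamma\beta/2$ for every learner. Its excess risk, averaged over $u$, is therefore at least $\delta\beta K\gamma/2$, which is the claimed bound. ∎

### A.2 Proof of the upper bound in Theorem 7

Let $R$ be the set of powers of two in $[1,m]$, so that $|R|\le\log_2(2m)$. For each $W\in\mathcal W$, fix a singular value decomposition and write $W=\sum_{r\in R}W_r$, where $W_r$ contains the terms with indices in $[r,2r)$. Then $W_r$ has rank at most $r$ and spectral norm at most $a_r$. Decompose each $X_i=\sum_{s\in R}X_{i,s}$ in the same way. Every prediction becomes a sum over pairs $(r,s)\in R^2$.

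Call a pair *near* if $\min\{r,s\}\le\sqrt{rs/n}$, and *far* otherwise. Let $F$ be the number of far pairs.

For a near pair, (1) gives
$$\sum_j|\langle w_r^j,x_{i,s}^j\rangle|\le a_rb_s\min\{r,s\}\le\Phi_n.$$
The $\phi_{ij}$ are 1-Lipschitz. Deleting all near pairs from the predictions therefore changes $Z(W)$ by at most $(|R|^2-F)\,n\Phi_n$.

For a far pair, $a_rb_s\sqrt{rs}\le\sqrt n\,\Phi_n$. Form two matrices with $k$ rows by placing blocks side by side:
$$\widetilde W=\big(b_s\sqrt s\;W_r\big)_{(r,s)\text{ far}},\qquad\widetilde X_i=\Big(\frac{X_{i,s}}{b_s\sqrt s}\Big)_{(r,s)\text{ far}}.$$
Their row-wise inner products are exactly the remaining predictions. Moreover,
$$\|\widetilde W\|_{2,2}\le\sqrt{Fn}\,\Phi_n,\qquad\|\widetilde X_i\|_{2,2}\le\sqrt F.$$
By (3), the remaining process has expected supremum at most $Fn\Phi_n$.

Adding the two contributions gives $\mathbb E\sup Z\le|R|^2n\Phi_n$. Now apply (2). ∎

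### A.3 Proof of Theorem 11

**A tree that computes the code.** Index both tasks and features by $V=[N]\times[3n]$. Join $(j,h)$ to $(j,h+1)$, and join $(j,1)$ to $(j+1,1)$, whenever both vertices exist. The result is a tree of maximum degree at most three.

With the sets $A_j$ of Definition 2, give the edge between $(j,n+t)$ and $(j,n+t+1)$ the color $t$ whenever $t\in A_j$. Give all other edges color 0. Let $B_t$ be the adjacency matrix of color $t$. For $t\ge1$, these edges form a matching.

For a message $u$, define $v=v(u)\in\{\pm1\}^V$ by
$$v_{(j,h)}=\prod_{t\in A_j:\ n+t<h}u_t.$$
The product of $v$ over the endpoints of an edge is $u_t$ for color $t\ge1$, and is 1 for color 0. Also, $v_{(j,h)}=1$ for $h\le n$, and $v_{(j,h)}=C(u)_j$ for $h>2n$.

Call $(j,h)$ a *test row* if $h\le n$. For $t\in[n]$ and $\tau\in\{\pm1\}^q$, let $H_{t,\tau}$ have test rows
$$(q-1)\,e_{(j,h)}-\sum_{\rho=1}^q\tau_\rho\,e_{(\pi_{t,\rho}(j),\,2n+h)}$$
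and all other rows zero. It is the sum of $q-1$ times a coordinate projection and $q$ signed partial permutation matrices. Its spectral norm is thus at most $2q-1$. The matrices $B_t$ with $t\ge1$ vanish on the test rows.

**The distribution.** Put $\eta=\min\{\lambda_0/4,\ 2^{-q}/72\}$. All labels are $+1$. (Multiplying each row and its label by a fair sign would balance the labels without changing any loss or norm.) There are three types of example.

- Type I, with probability $1/2$: $X=I$.
- Type II, with probability $1/4$: $X=\eta\big(B_0-\frac1{2n}\sum_{t\ge1}B_t\big)$.
- Type III, with probability $1/4$: $X=\eta B_t+H_{t,\tau}$. Here $t$ is uniform on $[n]$, and $\tau$ is independently uniform among the sign vectors with product $-1$.

In every case $\|X\|_{S(\infty)}\le2q$.

Consider $W=vv^\top$ with $v=v(u)$. It has trace norm $k$, and its losses are as follows.

- On type I, every prediction equals 1 and the loss is zero.
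- On a test row of type III, the prediction is $q-1-\langle\tau,\zeta\rangle$, where $\zeta_\rho=C(u)_{\pi_{t,\rho}(j)}$. The loss is 2 if $\tau=\zeta$ and zero otherwise. The event $\tau=\zeta$ is impossible when $u_t=1$, and has probability $2^{1-q}$ when $u_t=-1$.
- On all remaining rows, which we call *linear rows*, the prediction has absolute value at most $3\eta<1$. The loss is one minus the prediction.

**The empirical minimizer.** Let $n_{\rm I}$ and $n_{\rm II}$ count the examples of the first two types. Let $n_t$ count the type III examples with index $t$. By Hoeffding's inequality and the bound $(3/4)^n\le e^{-n/8}$, with probability at least $1-2e^{-n/8}$ we have $n_{\rm I}>n/4$ and $n_{\rm II}\ge1$. Assume this event.

Set $u_t=1$ if $n_t\ge1$, and $u_t=-1$ otherwise. Let $v=v(u)$ and $\hat W=vv^\top$.

For any $W$, the sum of the predictions on the linear rows, averaged over the sample, is $\langle S,W\rangle$, where
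$$S=\frac\eta n\Big[n_{\rm II}B_0+\sum_{t\ge1}\Big(n_t-\frac{n_{\rm II}}{2n}\Big)B_t\Big].$$
The matrix $S$ is symmetric and supported on the tree. On every edge $\{a,b\}$, the entry $S_{ab}$ is nonzero, has sign $v_av_b$, and has absolute value at most $\eta$.

Fix $\lambda\in[\lambda_0,1/4]$ and define
$$\alpha_a=\sum_b|S_{ab}|\le3\eta,\qquad\theta_a=\frac{n(\lambda-\alpha_a)}{n_{\rm I}}\in(0,1),\qquad G=S+\operatorname{Diag}\big((\lambda-\alpha_a)_{a\in V}\big).$$
The matrix $\lambda^{-1}\operatorname{Diag}(v)\,G\operatorname{Diag}(v)$ is symmetric, stochastic and irreducible, and has a positive diagonal. By the Perron–Frobenius theorem, $Gv=\lambda v$ and all other eigenvalues of $G$ lie in $(-\lambda,\lambda)$. Expanding $W$ in its singular value decomposition gives
$$\langle G,W\rangle\le\lambda\|W\|_{S(1)},\tag{4}$$
with equality only if $W=c\,vv^\top$ for some $c\ge0$.

For $0\le\theta\le1$ we have $\max\{0,1-z\}\ge\theta(1-z)$. Apply this with $\theta=\theta_a$ on row $a$ of type I, with $\theta=0$ on the test rows of type III, and with $\theta=1$ on the linear rows. Each of these inequalities is an equality at $\hat W$, because every sampled index $t$ has $u_t=1$. Summing them, and using $\langle G,\hat W\rangle=\lambda k$ and (4), we obtain
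$$\hat L(W)\ \ge\ \hat L(\hat W)+\lambda k-\langle G,W\rangle\ \ge\ \hat L(\hat W)+\lambda k-\lambda\|W\|_{S(1)}.$$
Equality throughout requires $W=c\,vv^\top$ and $\max\{0,1-c\}=\theta_a(1-c)$. Since $0<\theta_a<1$, this forces $c=1$. Claims 1 and 2 follow.

**The risk.** Fewer than $3n/4$ examples have type III, so at least a quarter of the bits $u_t$ equal $-1$. There are $k/3$ test rows. Their losses on type III examples contribute at least
$$\frac14\cdot\frac14\cdot\frac k3\cdot2^{1-q}\cdot2=\frac{k2^{-q}}{12}$$
to $L(\hat W)$.

Compare $\hat W$ with $\mathbf 1\mathbf 1^\top\in\mathcal W$, which corresponds to the message with all bits $+1$. That matrix has no loss on type I or on the test rows of type III. On each linear row, the two losses differ by at most $6\eta$, and linear rows occur only in types II and III. Therefore
$$L(\hat W)-L(\mathbf 1\mathbf 1^\top)\ge\frac{k2^{-q}}{12}-3\eta k\ge\frac{k2^{-q}}{24}.$$
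This proves claim 3. ∎
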